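\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf Sharp Thresholds for the Backstepping Observer Gain in Output Feedback Control of the One-Phase Stefan Problem at Small Stefan Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the observer gain $\lambda$ can be raised in the backstepping output feedback of Koga, Diagne and Krstic for the 1-D one-phase Stefan problem. The existing theory requires $\mu=s_0\sqrt{\lambda/\alpha}<2$, where $s_0$ is the initial melt length and $\alpha$ the diffusivity. Let $\eps$ be the Stefan number of the initial estimate and $\Lambda=\ln(1/\eps)$. For $\eps\to0$, with the other parameters fixed and $\lambda$ at least the controller gain, we find three thresholds, each sharp for the worst admissible initial temperature. The heat flux stays positive up to $\mu=\Lambda+4\ln\Lambda+\mathrm{const}+o(1)$. With the flux clipped at zero, the loop converges up to $\mu=\Lambda+8\ln\Lambda+\mathrm{const}+o(1)$. Without clipping, and with supercooling allowed in the model, it converges up to $\mu=2\Lambda+9\ln\Lambda+O(1)$, and beyond this value the classical solution can break down in finite time. At every Stefan number we also give an explicit sufficient condition for the physical constraints, and a fixed smooth initial temperature for which the unclipped loop breaks down at all large gains.
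\end{abstract}

\section{Introduction}

Melting and solidification govern processes such as casting, crystal growth and latent heat storage. Their basic model is the Stefan problem \cite{Gupta}, a heat equation on an interval whose endpoint moves at a speed set by the heat flux reaching it. Under heating alone the interface cannot recede, so a regulator must never inject more energy than its setpoint requires.

Feedback designs for this problem include the enthalpy-based law of \cite{Petrus} and the backstepping law of \cite{KDTK}. Koga, Diagne and Krstic \cite{KDK} combined the latter with an observer of the type of \cite{SK}, driven by the interface alone. Their estimation error decays for every observer gain $\lambda$, provided that the heat flux is positive and the interface does not overshoot. To guarantee these constraints they impose a bound on $\lambda$ that is always below $4\alpha/s_0^2$, however distant the setpoint and however small the initial error. The restriction persists in the journal version \cite[Theorem 4]{KDKj} and in the event-triggered design \cite[Lemma 2]{RD}. To our knowledge, it was not known whether any restriction is necessary.

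The natural obstacle is peaking \cite{SuK}, which can destabilize finite-dimensional observer-based loops \cite{EK}. For parabolic equations on fixed domains, exponentially large transients under localized control were studied in \cite{GH}, and backstepping kernels obey upper bounds of the form $e^{C\sqrt\lambda}$ \cite{CN}. An inner estimate of the region of attraction of a backstepping observer for a quasilinear heat equation is given in \cite{BM}. These results do not locate the gain at which a free boundary loop fails.

In this paper, the high-gain transient of the observer is computed on the moving domain. For small Stefan number, and an observer gain at least equal to the controller gain, this gives matching upper and lower bounds on the usable gain in the worst case over the initial data. To leading order, the constant $4$ in $4\alpha/s_0^2$ can be raised to $\ln^2(1/\eps)$ and no further. Clipping the flux does not change this leading order. If only convergence is required, and supercooling is allowed, the limit is $4\ln^2(1/\eps)$. Beyond it, the motion of the interface converts a fast oscillation of the estimate into a large net demand for cooling, and the solution ceases to exist. Breakdown at high gain also occurs for fixed smooth data at any Stefan number, so the separation principle fails for this design.

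The proofs use several classical tools: Friedman's integral equation \cite{Friedman}, the method of images, and exponential test functions as in first-passage problems \cite{Peskir}. Proving breakdown through an integral identity is an idea from the supercooled Stefan problem \cite{Sherman,LO}.

Section \ref{s:model} describes the model, and Section \ref{s:known} recalls the design of \cite{KDK}. The main results are stated in Section \ref{s:main}. Section \ref{s:peak} computes the transient. Section \ref{s:safe} treats the physical constraints, and Section \ref{s:stab} convergence and breakdown. A numerical example and concluding remarks follow in Sections \ref{s:num} and \ref{s:end}.

\section{Description of the Physical Process}\label{s:model}

A liquid with temperature $T$ occupies $0<x<s(t)$, next to a solid at the melting temperature $T_m$. A heat flux $q_c$ enters at $x=0$. The model is
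\[
T_t=\alpha T_{xx},\qquad -kT_x(0,t)=q_c(t),\qquad T(s(t),t)=T_m,\qquad \dot s=-\beta T_x(s(t),t),
\]
with positive material constants $\alpha,\beta,k$. The designer knows that $0\le T(x,0)-T_m\le H(s_0-x)$, where $s_0=s(0)$. The initial estimate is $T_m+\hat H(s_0-x)$ with $\hat H>H$. Put
\[
\eps=\frac{\beta\hat Hs_0}{\alpha},\qquad r=\frac H{\hat H}\in(0,1).
\]
The Stefan number $\eps$ is the ratio of sensible to latent heat at the hottest point of this estimate.

We measure length in units of $s_0$ and time in units of $s_0^2/\alpha$, and set $u=\beta(T-T_m)/\alpha$ and $q=\beta s_0q_c/(\alpha k)$. Then
\begin{equation}\label{plant}
u_t=u_{xx},\quad -u_x(0,t)=q(t),\quad u(s(t),t)=0,\quad \dot s=-u_x(s(t),t),\quad s(0)=1.
\end{equation}
An initial value $u_0$ is \emph{admissible} if $u_0\in C^1[0,1]$ and $0\le u_0(x)\le r\eps(1-x)$.

\begin{remark}
While $q\ge0$, the maximum principle gives $u\ge0$ and $\dot s\ge0$. If $q$ changes sign, $u$ may become negative. We then keep the equations \eqref{plant}, which describe a supercooled liquid.
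\end{remark}

\section{Output Feedback with a Restricted Gain}\label{s:known}

Let $\mu=s_0\sqrt{\lambda/\alpha}$. Let $s_r>1$ and $c>0$ be the setpoint and the controller gain in the new units. The observer and the control law of \cite{KDK} are
\begin{gather}
\hat u_t=\hat u_{xx}+P(x,s)\bigl(\dot s+\hat u_x(s,t)\bigr),\quad -\hat u_x(0,t)=q,\quad \hat u(s,t)=0,\quad \hat u(x,0)=\eps(1-x),\label{obs}\\
q=c\Bigl(s_r-s-\int_0^s\hat u\,dx\Bigr),\label{law}
\end{gather}
where $P(x,y)=\mu^2y\,I_1(\mu\sqrt{y^2-x^2})/(\mu\sqrt{y^2-x^2})$ and $I_1$ is the modified Bessel function. The physical constraints are
\begin{equation}\label{constr}
q(t)>0,\qquad s(t)<s_r\qquad\text{for all }t\ge0 .
\end{equation}

\begin{thm}[{\cite[Theorem 3 and Proposition 1]{KDK}}]\label{t:old}
Suppose that $\mu^2<4(1-r)$ and $s_r>1+\eps/2$. For admissible data compatible with the control law, the loop \eqref{plant}--\eqref{law} satisfies \eqref{constr} and is exponentially stable in the $H^1$ norm.
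\end{thm}

\section{Problem Statement and Main Results}\label{s:main}

\subsection{Problem Statement}

We ask for which $\mu$ the conclusions of Theorem \ref{t:old} survive. We also consider the \emph{clipped loop}, in which the right side of \eqref{law} is replaced by its positive part in both plant and observer. The loop is unclipped unless stated otherwise. We write $f^\pm=\max\{\pm f,0\}$.

Solutions are classical: $s$ is positive and $C^1$, and $u,\hat u$ are continuous, with $x$-derivatives that are locally bounded and continuous for $t>0$. No compatibility at $x=0$ is imposed. By Lemma \ref{l:wp} below there is a unique maximal solution. We say that it
\begin{itemize}
\item \emph{breaks down} if its existence time is finite, in which case $\inf s=0$ or $\dot s$ is unbounded;
\item \emph{converges} if it is global and $\|u\|_{H^1}+\|\hat u\|_{H^1}+|s-s_r|\le Ce^{-bt}$ for some $b>0$, where $C$ may depend on the data and the gains;
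\item is \emph{safe} if it converges and satisfies \eqref{constr}.
\end{itemize}

The constants in the thresholds come from a limiting profile. Let $\Gamma_0$ consist of the rays $\arg\zeta=\pm\pi/3$, oriented upward. Let $\mathcal A$ be the set of measurable functions on $(0,\infty)$ with $(1-r)z\le a(z)\le z$. Define
\begin{gather}
\Psi[a](\theta)=-\frac1{\pi i}\int_{\Gamma_0}e^{\zeta^2\theta-1/(2\zeta)}\int_0^\infty a(z)e^{-\zeta z}\,dz\,\frac{d\zeta}\zeta,\qquad\theta\ge0,\label{Psi}\\
\gamma_1=\sup_{a\in\mathcal A}\ \sup_{\theta>0}\Psi[a](\theta),\qquad \gamma_2=\sup_{a\in\mathcal A}\int_0^\infty\Psi[a]^-\,d\theta .\notag
\end{gather}
The numbers $\gamma_1,\gamma_2$ depend only on $r$, and Section \ref{ss:peak} shows that they are positive and finite. With $m=s_r-1$ and $\Lambda=\ln(1/\eps)$, set
\[
\mu_1=\Lambda+4\ln\Lambda+\ln\frac{2m}{\gamma_1},\qquad
\mu_2=\Lambda+8\ln\Lambda+\ln\frac{2m}{c\gamma_2},\qquad
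\mu_3=2\Lambda+9\ln\Lambda .
\]
In all statements, $c>0$, $s_r>1$ and $r\in(0,1)$ are arbitrary and fixed.

\subsection{Limits Imposed by the Physical Constraints}

\begin{thm}\label{t:safe}
\emph{(i)} For any $\eps>0$, the solution is safe for every admissible $u_0$ if $\mu^2\ge c$ and
\begin{equation}\label{explicit}
s_r>1+\frac\eps2\,e^{cs_r/\mu}\,\frac{\sinh\mu}\mu .
\end{equation}
\emph{(ii)} Let $\eta>0$ and let $\eps$ be sufficiently small. If $\sqrt c\le\mu\le\mu_1-\eta$, the solution is safe for every admissible $u_0$. If $\mu\ge\mu_1+\eta$, then $q$ takes negative values for some admissible $u_0$.

\noindent\emph{(iii)} There is $K$ such that, for sufficiently small $\eps$ and $\mu\ge\mu_1+K$, the temperature $u$ starting from $u_0=0$ takes negative values.
\end{thm}

\begin{thm}\label{t:clip}
Consider the clipped loop. Let $\eta>0$ and let $\eps$ be sufficiently small. If $\sqrt c\le\mu\le\mu_2-\eta$, the solution converges for every admissible $u_0$, with $s<s_r$ throughout. If $\mu\ge\mu_2+\eta$, then for some admissible $u_0$ the interface passes $s_r$ and never returns.
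\end{thm}

\subsection{Limits Imposed by Convergence}

\begin{thm}\label{t:stab}
There is $K$ such that the following holds for sufficiently small $\eps$. If $\sqrt c\le\mu\le\mu_3-K$, the solution converges for every admissible $u_0$. If $\mu\ge\mu_3+K$, the solution breaks down for some smooth admissible $u_0$.
\end{thm}

The unfavorable data above may depend on $\mu$. In the last theorem the data are fixed and need not be small.

\begin{thm}\label{t:fixed}
Fix any $\eps>0$ and an admissible $u_0\in C^3[0,1]$, and let $\kappa=u_0''(1)-u_0'(1)^2$. If $\kappa>0$, the solution breaks down for all sufficiently large $\mu$. If $\kappa<0$, there is $C$ such that, for all sufficiently large $\mu$, the solution either breaks down or satisfies $\sup_ts(t)\ge\mu-11\ln\mu-C$.
\end{thm}

The first case includes $u_0=r\eps(1-x)^2$. The second includes the linear profile simulated in \cite{KDK}.

\begin{remark}
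The three thresholds are governed by
\begin{equation}\label{MR}
M=\frac{\eps e^\mu}{2\mu^4},\qquad R=\frac{2\eps M}{\mu^5}=\frac{\eps^2e^\mu}{\mu^9}.
\end{equation}
The error in the estimated energy oscillates with amplitude of order $M$ for a time of order $\mu^{-4}$, with zero mean to leading order. The flux changes sign when $M$ is of order one. Clipping keeps one sign of the oscillation and injects heat of order $M\mu^{-4}$. Without clipping, the cancellation is broken by the motion of the interface, which leaves a residue of order $R$.
\end{remark}

\section{Backstepping Transformation and Peaking}\label{s:peak}

\subsection{Target System and Well-Posedness}

Let $\tilde u=\hat u-u$, so that $0\le\tilde u_0\le\eps(1-x)$. The kernel satisfies $P_{yy}-P_{xx}=\mu^2P$, $P_x(0,y)=0$ and $P(y,y)=\mu^2y/2$. As in \cite{KDK}, for any $C^1$ interface the transformation $\tilde u(x)=w(x)+\int_x^sP(x,y)w(y)\,dy$ converts the error system into
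\begin{equation}\label{target}
w_t=w_{xx}-\mu^2w,\qquad w_x(0,t)=0,\qquad w(s(t),t)=0 .
\end{equation}
The inverse is $w(x)=\tilde u(x)-\int_x^sQ(x,y)\tilde u(y)\,dy$, where $Q$ is $P$ with $I_1$ replaced by $J_1$. Since $|Q|\le\mu^2y/2$, the inverse formula at $t=0$ and the maximum principle give
\begin{equation}\label{wbound}
w_0(x)\ge-\tfrac14\eps\mu^2(1-x)^2,\qquad |w(x,t)|\le\eps(1+\mu^2)e^{-\mu^2t}.
\end{equation}

Throughout, complex numbers $p$ and $\nu$ are related by $\nu^2=\mu^2+p$, and square roots have nonnegative real part. By the kernel equations, $\cosh(\sqrt p\,y)+\int_0^yP(x,y)\cosh(\sqrt p\,x)\,dx$ solves $f''=\nu^2f$ with $f(0)=1$, $f'(0)=0$. Hence
\begin{equation}\label{transm}
\int_0^s\tilde u\cosh(\sqrt p\,x)\,dx=\int_0^sw\cosh(\nu y)\,dy .
\end{equation}
Let $\Phi(p)$ be the value of \eqref{transm} at $t=0$. Define
\begin{gather*}
D=\int_0^s\tilde u\,dx=\int_0^sw\cosh\mu y\,dy,\qquad F=-\dot D=-w_x(s,t)\cosh\mu s,\\
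N_\pm=\int_0^sw^\pm\cosh\mu y\,dy,\qquad N=N_++N_-,\qquad E=s_r-s-\int_0^su\,dx .
\end{gather*}
Here $E$ is the energy still to be supplied and $D$ is the error in the estimated energy. We have
\begin{equation}\label{loop}
\dot E=-q,\qquad q=c(E-D),\qquad \dot q=-cq+cF,\qquad q(0)=c(m-\eps/2).
\end{equation}
In the clipped loop, $\dot E=-q$ and $q=c(E-D)^+$.

Let $G(x,t)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$, $g=-2G_x=xG/t$ and $\mathcal G(x,y,t)=G(x-y,t)+G(x+y,t)$. Let $U$ solve the heat equation on $x>0$ with flux $q$ and initial value $u_0$ extended by zero. Let $U^0$ be the corresponding solution with zero flux. Then $U_x=U^0_x-g(x,\cdot)*q$, where $*$ is convolution in time. Green's formula and the jump relation give \cite[Ch.~8]{Friedman}
\begin{align}
u(x,t)&=U(x,t)-\int_0^t\mathcal G(x,s(\tau),t-\tau)\dot s(\tau)\,d\tau,\label{green}\\
\dot s(t)&=-2U_x(s(t),t)+2\int_0^t\mathcal G_x(s(t),s(\tau),t-\tau)\dot s(\tau)\,d\tau .\label{volt}
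\end{align}
The function $v=e^{\mu^2t}w$ solves the heat equation. It obeys the same formulas, with initial value $w_0$, zero flux, and the density $\dot s$ replaced by $-v_x(s,t)$.

\begin{lem}\label{l:wp}
Each loop has a unique maximal solution, which continues as long as $\dot s$ is bounded and $s$ stays away from zero. If $\dot s$ is bounded, so is $v_x$. For $t>0$, $u_{xx}=u_x^2$ at the interface.
\end{lem}

\begin{proof}
Follow the contraction argument of \cite[Ch.~8]{Friedman} for the pair $(\dot s,v_x(s,\cdot))\in C[0,\bar t\,]^2$. On bounded sets, the initial value terms and the integral terms of the two equations \eqref{volt} have Lipschitz constant $O(\bar t^{1/2})$. The only additional term involves $q$. By \eqref{loop}, or its clipped version, $q$ is a Lipschitz function of the pair with constant $O(\bar t)$. This gives local existence and uniqueness.

If $|\dot s|<V$, comparison with $\pm C(1-e^{-V(s(t)-x)})$ bounds $v_x$ at the interface, and hence everywhere. On bounded time intervals this bounds $F$ and $q$, and then $u_x$ by the maximum principle. The contraction can thus be restarted with a uniform step.

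After flattening the interface, parabolic $L^p$ estimates show that $\dot s$ is H\"older continuous for $t>0$. Schauder estimates then show that $u_{xx}$ is continuous up to the interface. Differentiating $u(s(t),t)=0$ gives the last claim.
\end{proof}

\subsection{Weighted Identities}

Integration by parts in \eqref{target} gives, for every $p$,
\begin{equation}\label{ident}
\frac d{dt}\Bigl(e^{-pt}\int_0^sw\cosh\nu y\,dy\Bigr)=-e^{-pt}\,\frac{\cosh\nu s}{\cosh\mu s}\,F .
\end{equation}

\begin{lem}\label{l:mass}
For $t'\le t$ we have $N(t)+\int_{t'}^t|F|\,d\tau\le N(t')$. If $\mu^2\ge c$ and $s\le\bar s$ on $[t',t]$, then also
\begin{equation}\label{expmass}
e^{c(t-t')}D^\pm(t)+\int_{t'}^te^{c(\tau-t')}F^\pm\,d\tau\le e^{c\bar s/\mu}N_\pm(t').
\end{equation}
\end{lem}

\begin{proof}
Write $w$ as the difference of the two solutions of \eqref{target} that start from $w^\pm(\cdot,t')$. Both are nonnegative and have nonnegative outflow at the interface. Apply \eqref{ident} to each. The choice $p=0$ gives the first claim. The choice $p=-c$ gives the second, since then $\cosh\nu y\le\cosh\mu y\le e^{c\bar s/\mu}\cosh\nu y$ for $0\le y\le\bar s$.
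\end{proof}

\subsection{The High-Gain Transient}\label{ss:peak}

Put $V=10\max\{1,\eps\}$ and $t_1=3/(2\mu)$. In this subsection $\mu$ is large. Constants and $o(1)$ terms depend only on $c,s_r,r,V$ and on constants in the hypotheses. In particular, they are uniform over admissible data and over $\eps\le1$. We write
\[
\theta=\mu^4t,\qquad \omega(\theta)=\theta^{-1/4}(1+\theta)^{-4}.
\]

On $\Gamma_0$, the inner integral in \eqref{Psi} has modulus at most $4|\zeta|^{-2}$, and the exponential has modulus $\exp(-|\zeta|^2\theta/2-1/(4|\zeta|))$. Hence $|\Psi[a]'|\le C\omega$ and $|\Psi[a]|\le C(1+\theta)^{-3}$. For $\Psi_*=\Psi[z]$, a residue at $\zeta=\sqrt p$ gives
\begin{equation}\label{lap}
\int_0^\infty e^{-p\theta}\Psi_*\,d\theta=-p^{-2}e^{-1/(2\sqrt p)},\qquad p>0 .
\end{equation}
Letting $p\to0$, and using $\sqrt\theta=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-p\theta})p^{-3/2}dp$, we get
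\begin{equation}\label{moments}
\int_0^\infty\Psi_*\,d\theta=0,\qquad\int_0^\infty\Psi_*\sqrt\theta\,d\theta=\frac{768}{\sqrt\pi}.
\end{equation}
Thus $\Psi_*$ takes both signs, and $0<\gamma_1,\gamma_2<\infty$.

To an admissible $u_0$ associate $a_\mu\in\mathcal A$ by $a_\mu(z)=z-\eps^{-1}\mu^2u_0(1-z/\mu^2)$ for $z\le\mu^2$, and $a_\mu(z)=z$ otherwise. Call $\varphi\in C_c^\infty(0,\infty)$ a \emph{bump} if $0\le\varphi(z)\le rz$. For large $\mu$ the datum
\begin{equation}\label{bump}
u_0(x)=\eps\mu^{-2}\varphi\bigl(\mu^2(1-x)\bigr)
\end{equation}
is admissible and has $a_\mu=z-\varphi$. By dominated convergence, $\gamma_1$ and $\gamma_2$ are unchanged if $a$ ranges only over the functions $z-\varphi$.

\begin{lem}\label{l:peak}
Let $\ell(t)=1+ht$ with $0\le h\le V$, and let $j\in\{2,3\}$. Let $s$ be any $C^1$ curve on $[0,\bar t\,]\subset[0,t_1]$ with $|\dot s|\le V$ and $|s-\ell|\le C_0t^{j/2}$. Then the solution of \eqref{target} satisfies $D(t)=M\bigl(\Psi_\mu(\theta)+\Delta(\theta)\bigr)$, where
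\begin{gather}
|\Psi_\mu|\le C(1+\theta)^{-3}e^{-\mu^2t},\qquad |\Delta|\le C\mu^{2-2j}(1+\theta)^{-1/2}e^{-\mu^2t},\label{peak}\\
\sup_\theta|\Psi_\mu-\Psi[a_\mu]|\to0\quad\text{as }\mu\to\infty .\label{limit}
\end{gather}
Moreover,
\begin{equation}\label{Nlate}
N(t)\le CM\mu^{-2}e^{-\mu^2t}\qquad\text{for }1/(8\mu)\le t\le\bar t .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the whole line.} Extend $v$ evenly in $x$. Let $W$ be the heat flow on $\mathbb R$ of $v(\cdot,0)$ extended by zero. Fourier inversion and \eqref{transm} give
\begin{equation}\label{W}
W(x,t)=\frac1{\pi i}\int_\Gamma e^{\nu^2t-\nu x}\,\Phi(\nu^2-\mu^2)\,d\nu .
\end{equation}
The imaginary axis has been deformed to $\Gamma=\sqrt\mu+\Gamma_0$, which is allowed because $\Phi(\nu^2-\mu^2)$ is entire of exponential type in $\nu$. On $\Gamma$,
\[
|\nu|\ge\sqrt\mu,\qquad\Re\nu\ge|\nu|/2,\qquad\Re(\nu^2)\le3\mu-|\nu|^2/8 .
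\]
Write $\nu=\mu\cosh\varsigma$ and $\sqrt p=\mu\sinh\varsigma$, with $\Re\varsigma\ge0$. Then $\Re\sqrt p=\tanh(\Re\varsigma)\Re\nu$ and $\sinh\Re\varsigma\le|\nu|/\mu$. Therefore
\[
\Re(\nu-\sqrt p)\ge\frac{|\nu|\mu^2}{4(|\nu|^2+\mu^2)}\ge\frac18\min\Bigl\{|\nu|,\frac{\mu^2}{|\nu|}\Bigr\}.
\]
For $0\le z\le1$ we have $-\Re\nu+(1-z)\Re\sqrt p\le-\frac z2\Re\nu-\frac12\Re(\nu-\sqrt p)$. Since $\tilde u_0(1-z)\le\eps z$ and $|\nu|\ge(\mu^2/|\nu|)^{1/3}$, it follows that
\begin{equation}\label{Phib}
|e^{-\nu}\Phi|\le16\eps|\nu|^{-2}e^{-\Re(\nu-\sqrt p)/2}\le C\eps|\nu|^{-2}\min\{1,|\nu|/\mu^2\}^9 .
\end{equation}
If $x\ge1-\sqrt t-Vt$, then $|e^{\nu^2t+\nu(1-x)}|\le Ce^{4\mu t-|\nu|^2t/16}$. For these $x$ and all $t>0$, we conclude that
\begin{equation}\label{Wb}
|W|+|W_x|\le C\eps e^{4\mu t}\int_0^\infty\min\{1,y\}^9e^{-y^2\theta/16}\,\frac{dy}y\le C\eps e^{4\mu t}\omega(\theta).
\end{equation}

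\emph{Step 2: a straight interface.} The function
\[
v^0(x,t)=W(x,t)-e^{-h(x-\ell)}W(2\ell-x,t)
\]
solves the heat equation, vanishes at $x=\ell$, and equals $W$ at $t=0$ for $x\le1$. By the maximum principle and \eqref{wbound}, $|v^0|\le C\eps\mu^2$ for $x\le\ell$. For all $t\ge0$ define
\[
M\Psi_\mu(\theta)=\frac12\int_{-\infty}^{\ell}v^0e^{\mu y-\mu^2t}\,dy .
\]
Then $\Psi_\mu(\infty)=0$ and
\[
\Psi_\mu'(\theta)=\eps^{-1}e^{(\mu h-\mu^2)t}(2W_x+hW)(\ell,t).
\]
Integrating from $\theta$ to $\infty$ and using \eqref{Wb} gives the first bound in \eqref{peak}.

Fix $\theta>0$ and $\zeta\in\Gamma_0\setminus\{0\}$, and put $\nu=\sqrt\mu+\mu^2\zeta$. As $\mu\to\infty$ we have $\sqrt p-\nu\to-1/(2\zeta)$ and $\nu^2t-\nu ht\to\zeta^2\theta$. Uniformly in the data,
\[
\eps^{-1}\mu^4e^{-\nu}\Phi=\tfrac12e^{-1/(2\zeta)}\int_0^\infty a_\mu(z)e^{-\zeta z}dz+o(1).
\]
By \eqref{Phib}, dominated convergence applies to \eqref{W} and its $x$-derivative. It gives $\Psi_\mu'(\theta)-\Psi[a_\mu]'(\theta)\to0$. Both derivatives are bounded by $C\omega$, so integration gives \eqref{limit}.

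\emph{Step 3: the actual interface.} On $|x|<s(t)$, the difference $v-v^0$ solves the heat equation with zero initial value. Its boundary values have moduli $d_\pm(t)=|v^0(\pm s(t),t)|$. By \eqref{Wb}, $|v^0_x|\le C\eps\omega$ between $\ell$ and $s$. Hence
\[
d_+\le C\eps t^{j/2}\omega(\theta),\qquad d_-\le C\eps\mu^2 .
\]
The kernel $\mathcal K=g+VG$ solves the heat equation, and $\mathcal K(z,t)\ge0$ for $z\ge-Vt$. Thus both integrands in
\[
Z(x,t)=\sum_\pm\int_0^td_\pm(\tau)\,\mathcal K(s(\tau)\mp x,t-\tau)\,d\tau
\]
are nonnegative for $|x|\le s(t)$. By the jump relation, the limits of $Z$ at $x=\pm s(t)$ are at least $d_\pm(t)$. So $|v-v^0|\le Z$.

Integrate $Z$ against $e^{\mu x}$ over $|x|<s(t)$, and note that $\mu|s-1|\le C$. The term with $d_+$ contributes at most
\[
Ce^\mu\int_0^t\frac{d_+(\tau)}{\sqrt{t-\tau}}\,d\tau\le C\eps e^\mu\mu^{-2j-2}(1+\theta)^{-1/2}.
\]
We have $\int_{\mathbb R}|\mathcal K(z,t)|e^{\mu z}dz\le C(\mu+t^{-1/2})e^{\mu^2t}$ and $\mu^2t_1=3\mu/2$. The term with $d_-$ therefore contributes at most $C\eps\mu^2e^{\mu/2}$, which is smaller. Thus
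\begin{equation}\label{diff}
\int_{-s}^s|v-v^0|e^{\mu y}dy\le CM\mu^{2-2j}(1+\theta)^{-1/2}.
\end{equation}
The integral of $|v^0|e^{\mu y}$ between $s$ and $\ell$ is at most $C\eps e^\mu t^j\omega$. Its integral over $y<-s$ is at most $C\eps\mu e^{-\mu}$. Both obey the bound in \eqref{diff}. Since $D=\frac12e^{-\mu^2t}\int_{-s}^sve^{\mu y}dy$, the bound on $\Delta$ follows.

Finally let $t\ge1/(8\mu)$. On $1-\sqrt t\le y\le s$, \eqref{Wb} gives $|v^0|\le C\eps\mu^{-12}$. The integral of $|v^0|e^{\mu y}$ over $y\le1-\sqrt t$ is at most $C\eps\mu e^{\mu-\sqrt{\mu/8}}$. Together with \eqref{diff}, this proves \eqref{Nlate}.
\end{proof}

The choice $h=0$, $j=2$ is available whenever $|\dot s|\le V$. It gives $\sup|\Delta|\le C\mu^{-2}$ and $\int|\Delta|\,d\theta\le C/\mu$. Hence, on the interval considered,
\begin{equation}\label{profile}
D/M-\Psi[a_\mu]\to0\quad\text{uniformly and in }L^1(d\theta).
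\end{equation}
We next verify the speed bound in closed loop. Let $\bar V(t)=\max_{[0,t]}|\dot s|$.

\begin{lem}\label{l:speed}
There are $\tau_0\in(0,V^{-2}]$ and $C_1\ge2$ with the following properties, for either loop. If $t\le\tau_0$ and $\bar V(t)\le V$, then
\begin{equation}\label{VU}
\bar V(t)\le4\sup_{0<\tau\le t}|U_x(s(\tau),\tau)|,\qquad|U^0_x(s(t),t)|\le2\eps,\qquad\int_0^tg(s(t),\tau)\,d\tau\le e^{V/2-1/(4t)} .
\end{equation}
If also $t\le t_1$, then
\begin{equation}\label{speed}
\bar V(t)\le8\eps+C_1(1+M)e^{-1/(4t)},\qquad|E(t)-m|\le\eps+C(1+M)/\mu .
\end{equation}
The solution exists, with $\bar V<V$, up to the time
\[
t_*=\min\Bigl\{t_1,\frac1{4\ln(C_1(1+M))}\Bigr\}\ge\frac1{4\mu}.
\]
\end{lem}

\begin{proof}
The kernel in \eqref{volt} is bounded by $CV(t-\tau)^{-1/2}$. For small $\tau_0$ the integral operator has norm at most $1/2$, which gives the first bound. The second follows from
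\[
|U_x^0(x,t)|\le\eps\int_{\mathbb R}|G_x(x-y,t)|\,|1-y|\,dy\le\eps\Bigl(1+\frac{|1-x|}{\sqrt{\pi t}}\Bigr).
\]
The third follows from $\int_0^tg(x,\tau)d\tau=\operatorname{erfc}(x/(2\sqrt t))\le e^{-x^2/(4t)}$.

For $t\le t_1$, Lemma \ref{l:peak} gives $|D|\le CM$. Since $|\dot E|=|q|\le c|E|+c|D|$, we get $|q|\le C(1+M)$, and \eqref{speed} follows. For $t\le t_*$ this improves $\bar V\le V$ to $\bar V\le8\eps+1<V$, so the solution continues to $t_*$. Finally, $C_1(1+M)\le e^\mu$ for large $\mu$.
\end{proof}

Since $\mu^2t+1/(4t)\ge\mu$, \eqref{peak} gives $|D|e^{-1/(4t)}\le C\eps\mu^{-4}$. Also $\int|D|\,dt\le CM\mu^{-4}$. Hence, on any $[0,\bar t\,]\subset[0,t_1]$ where $\bar V\le V$ and the first bound in \eqref{speed} holds,
\begin{equation}\label{DV}
(1+M)\int_0^{\bar t}|D|e^{-1/(4t)}dt\le C(\eps+R),\qquad\int_0^{\bar t}|D|\,\bar V\,dt\le C\mu(\eps+R).
\end{equation}

\section{Physical Constraints}\label{s:safe}

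Two lemmas control the loop after the transient. They hold for every $\mu\ge\sqrt c$. Put
\[
S=s_r+1,\qquad B_0=\frac1{8S^2},\qquad b=\min\Bigl\{c,\frac{\pi^2}{36S^2}\Bigr\}.
\]

\begin{lem}\label{l:conv}
Let $\mu^2\ge c$. Suppose that $q\ge0$ and $s\le S$ on $[t',\bar t)$, where $t'>0$, and that $u_x(\cdot,t')<B$ with $B>0$. Assume that $B\le B_0$, or that $\dot s\ge0$ on $[t',\bar t)$. Then, on this interval,
\[
-Ae^{-bt}\le u_x\le2Be^{-b(t-t')},
\]
with $A$ independent of $\bar t$. If $\bar t=\infty$, the solution converges.
\end{lem}

\begin{proof}
By \eqref{loop} and \eqref{expmass}, $q$, $D$ and $E$ are $O(e^{-ct})$. On $[0,S]$, the function $\phi(x)=\sin\bigl(\frac\pi6(1+x/S)\bigr)$ satisfies $1/2\le\phi\le\sqrt3/2$ and $\phi'\ge\pi/(12S)$. Compare $u_x$ with the subsolution $-A\phi e^{-bt}$ and the supersolution $2B\phi e^{-b(t-t')}$. For large $A$ the inequalities are strict at $t=t'$ and at $x=0$. By the strong maximum principle, a first contact can occur only at the interface, where $u_{xx}=u_x^2$.

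Contact with the subsolution would give $u_{xx}<0$, which is impossible. Contact with the supersolution would give both $\dot s<0$ and $2B\phi^2\ge\phi'$. The latter fails when $B\le B_0$. This proves the bounds.

If $\bar t=\infty$, then $u$ and $s-s_r=-E-\int_0^su\,dx$ decay exponentially. So do $w=e^{-\mu^2t}v$ and $\tilde u$ in $H^1$, by Lemma \ref{l:wp}.
\end{proof}

\begin{lem}\label{l:safe}
Let $\mu^2\ge c$. Suppose that at some $t'\ge0$ we have $u\ge0$, $s<s_r$ and $q>c\,e^{cs_r/\mu}N_-$. Then, in either loop, $q>0$ and $s<s_r$ for all $t\ge t'$, and the solution converges.
\end{lem}

\begin{proof}
Consider the unclipped loop on an interval $[t',t]$ where $q\ge0$ and $s\le s_r$. By \eqref{loop} and \eqref{expmass},
\[
e^{c(t-t')}\min\{q(t)/c,\,E(t)\}\ge q(t')/c-e^{cs_r/\mu}N_-(t')>0 .
\]
Since $u\ge0$, we get $s\le s_r-E<s_r$. Both strict inequalities therefore persist, and clipping is inactive. As $\dot s\ge0$, Lemma \ref{l:conv} bounds $\dot s$. The solution is global and converges.
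\end{proof}

\begin{proof}[Proof of Theorem \ref{t:safe}]
(i) By \eqref{wbound},
\[
N_-(0)\le\frac{\eps\mu^2}4\int_0^1(1-y)^2\cosh\mu y\,dy=\frac\eps2\Bigl(\frac{\sinh\mu}\mu-1\Bigr).
\]
Thus \eqref{explicit} implies the hypothesis of Lemma \ref{l:safe} at $t'=0$.

For small $\eps$, part (i) covers $\sqrt c\le\mu\le\Lambda/2$. In the rest of this proof, and in the proofs of Theorems \ref{t:clip} and \ref{t:stab}, we may therefore assume $\mu\ge\Lambda/2$. Then $\mu\to\infty$ as $\eps\to0$, and $M$, $M\mu^{-4}$ and $R$ increase with $\mu$.

(ii) At $\mu=\mu_1\pm\eta$ we have $\gamma_1M/m\to e^{\pm\eta}$. By \eqref{profile} and \eqref{speed}, uniformly on $[0,t_*]$,
\begin{equation}\label{qprofile}
q(t)/c=m-M\Psi[a_\mu](\theta)+o(1+M).
\end{equation}
If $\mu\le\mu_1-\eta$, then $M$ is bounded, so $t_*=t_1$. On $[0,t_1]$ we get $q/c\ge m(1-e^{-\eta})-o(1)$. Also $s(t_1)\le1+Vt_1<s_r$, and \eqref{wbound} gives
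\begin{equation}\label{N1}
N(t_1)\le C\eps\mu e^{-\mu/2}.
\end{equation}
Lemma \ref{l:safe} applies at $t'=t_1$.

If $\mu\ge\mu_1+\eta$, fix a bump $\varphi$ and $\theta_1>0$ with $\Psi[z-\varphi](\theta_1)>e^{-\eta/2}\gamma_1$. For the datum \eqref{bump}, \eqref{qprofile} gives $q(\theta_1\mu^{-4})<0$.

(iii) By \eqref{lap}, the function $f=\Psi_**(\pi\theta)^{-1/2}$ has Laplace transform $-p^{-5/2}e^{-1/(2\sqrt p)}$. This is not monotone in $p$, so $f(\theta_1)>0$ for some $\theta_1$. For $u_0=0$ and $t=\theta_1\mu^{-4}$, \eqref{qprofile} gives
\[
U(0,t)=\int_0^t\frac{q(\tau)\,d\tau}{\sqrt{\pi(t-\tau)}}=\frac c{\mu^2}\Bigl(2m\sqrt{\theta_1/\pi}-Mf(\theta_1)+o(1+M)\Bigr).
\]
This is negative for $\mu\ge\mu_1+K$ with $K$ large. If $u$ were nonnegative up to time $t$, then $\dot s\ge0$, and \eqref{green} would give $u(0,t)\le U(0,t)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clip}]
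In the clipped loop, $E$ is nonincreasing and $0\le q\le c(m+N(0))$. Hence $u\ge0$ and $\dot s\ge0$. Comparison with a multiple of $s(t)-x$ bounds $\dot s$, so the solution is global. By \eqref{profile},
\[
\int_0^{t_*}D^-dt=M\mu^{-4}\Bigl(\int_0^\infty\Psi[a_\mu]^-d\theta+o(1)\Bigr).
\]
At $\mu=\mu_2\pm\eta$ we have $c\gamma_2M\mu^{-4}/m\to e^{\pm\eta}$.

If $\mu\le\mu_2-\eta$, then $M\le C\mu^4$, so $t_*=t_1$. From $q\le cm+cD^-$ we get $E(t_1)\ge m(1-e^{-\eta})-o(1)$. By \eqref{N1}, Lemma \ref{l:safe} applies at $t_1$.

If $\mu\ge\mu_2+\eta$, take the datum \eqref{bump} with $\int\Psi[z-\varphi]^-d\theta>e^{-\eta/2}\gamma_2$. Then $c\int_0^{t_*}D^-dt>m$. Since $q\ge cD^-$ while $E\ge0$, we must have $E(t_*)<0$. Afterwards $E\le E(t_*)$ and $q\le cD^-$. Suppose that $s\le s_r$ for all time. Then $D$ and $q$ decay exponentially by \eqref{wbound}, and $u\to0$ by comparison with the problem on the fixed interval $(0,s_r)$. This gives $\lim s\ge s_r-E(t_*)>s_r$, a contradiction. So the nondecreasing interface passes $s_r$.
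\end{proof}

\section{Convergence and Breakdown}\label{s:stab}

Both halves of Theorem \ref{t:stab} rest on one consequence of \eqref{ident}. Let $\mu$ be large, $|\arg p|\le2\pi/3$ and $\delta=\nu-\mu$. Then
\[
\Re\sqrt p\ge\tfrac12|p|^{1/2},\qquad\Re\nu\ge\tfrac{\sqrt3}2\mu,\qquad|\delta|\le\min\{|p|/\mu,\,|p|^{1/2}\}.
\]
Suppose that $|\dot s|\le V$ on $[0,\bar t\,]\subset[0,t_1]$. There $\cosh\nu s/\cosh\mu s=e^{\delta s}(1+O(e^{-3\mu/2}))$. Also $\int|F|\,dt\le N(0)\le C\eps\mu e^\mu$. Integrating \eqref{ident} and dividing by $e^\delta$ gives
\begin{equation}\label{key}
\int_0^{\bar t}e^{-pt+\delta(s-1)}F\,dt=e^{-\delta}\Phi(p)-e^{-p\bar t-\delta}\int_0^{s(\bar t)}w(y,\bar t)\cosh\nu y\,dy+O(\eps\,\Xi(p)),
\end{equation}
where $\Xi(p)=\max\{1,|e^{-pt_1}|\}\,e^{Vt_1|p|^{1/2}}$.

\subsection{Convergence Below the Threshold}

Write $q=q(0)e^{-ct}+q_1$, where $q_1=ce^{-ct}*F$. Let $\Omega(x,\cdot)=g(x,\cdot)*q_1$ for $x>0$, and $\Omega(0,\cdot)=q_1$. This is the part of the flux $-U_x$ caused by the transient. Although $q_1$ may be exponentially large, little of it reaches the interface.

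\begin{lem}\label{l:screen}
Fix $t_0\in(0,\tau_0]$ and let $\mu$ be large. Suppose that the solution exists on $[0,t]\subset[0,t_0]$ with $\bar V(t)\le V$. Then $|\Omega(x,t)|\le C(\eps+R)$ for $x\ge1-Vt$. If $t=t_0$, this holds for all $x\ge0$. The constant may depend on $t_0$.
\end{lem}

\begin{proof}
If $t<t_1$, extend $s$ to $[0,t_1]$ with constant velocity, and extend $w$ by \eqref{target}. This leaves $\Omega(\cdot,t)$ unchanged and preserves the first bound in \eqref{speed}. So \eqref{DV} holds with $\bar t=t_1$ in all cases. By Lemma \ref{l:mass} and \eqref{N1}, the values of $F$ after $t_1$ contribute at most $cN(t_1)\le C\eps$ to $\Omega$. It remains to bound, for $x>0$,
\begin{equation}\label{brom}
\frac1{2\pi i}\int_{\Re p=1}\frac c{p+c}\,e^{pt-x\sqrt p}\,\hat F_1(p)\,dp,\qquad\hat F_1(p)=\int_0^{t_1}e^{-p\tau}F\,d\tau .
\end{equation}
The case $x=0$ follows by continuity.

Let $|\arg(p-1)|\le2\pi/3$, so that $|p|\ge\sqrt3/2$. Take $\bar t=t_1$ in \eqref{key}. By \eqref{wbound}, the term containing $w$ is $O(\eps\mu^2e^{-\mu/2}\Xi)$. Put $\chi=e^{-p\tau}(1-e^{\delta(s-1)})$. Then $\hat F_1$ differs from the left side of \eqref{key} by
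\[
\int_0^{t_1}F\chi\,d\tau=-D(t_1)\chi(t_1)+\int_0^{t_1}D\dot\chi\,d\tau .
\]
Here $|\chi|\le2\Xi$ and $|\dot\chi|\le C|p|^2\,\Xi\,\bar V/\mu$. By \eqref{DV} and \eqref{N1},
\begin{equation}\label{split}
\hat F_1(p)=e^{-\delta}\Phi(p)+O\bigl((\eps+R)|p|^2\,\Xi(p)\bigr).
\end{equation}
Also $|\Phi(p)|\le4\eps|p|^{-1}e^{\Re\sqrt p}$, because $0\le\tilde u_0\le\eps(1-x)$.

\emph{Case $t\le6/\mu$.} Here $x\ge1-6V/\mu$. We keep the line $\Re p=1$. The remainder in \eqref{split} contributes $O(\eps+R)$, thanks to the factor $e^{-x\sqrt p}$. On this line $\Re\delta\ge0$. When $|p|\ge4\mu^2$, moreover, $\Re\delta\ge\Re\sqrt p-\mu\ge|p|^{1/2}/5$. Hence $|e^{-\delta+(1-x)\sqrt p}|\le C$, and the first term in \eqref{split} gives an integrand of size $O(\eps|p|^{-2})$.

\emph{Case $t\ge6/\mu=4t_1$.} Move the contour to the rays $\arg(p-1)=\pm2\pi/3$. This is allowed because $e^{pt}\hat F_1$ is bounded between the contours and $e^{-x\sqrt p}$ decays. On the rays, $\Re p\le(3-|p|)/2$. Therefore
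\[
|e^{pt-\delta}|+|e^{pt}|\max\{1,|e^{-pt_1}|\}\le Ce^{-|p|t/3}.
\]
The first term in \eqref{split} gives an integrand bounded by
\[
C\eps|p|^{-2}e^{-|p|t/3+(1-x)^+|p|^{1/2}}\le C\eps|p|^{-2}\exp\frac{3((1-x)^+)^2}{4t}.
\]
The last exponential is bounded if $x\ge1-Vt$ or $t=t_0$. The remainder gives an integrand bounded by
\[
C(\eps+R)\,|p|\exp\bigl(-|p|t/3+(Vt_1-x/2)|p|^{1/2}\bigr).
\]
Its integral is $O(\eps+R)$ if $x\ge1-Vt\ge1/2$, and also if $t=t_0$.
\end{proof}

\begin{proof}[Proof of convergence in Theorem \ref{t:stab}]
At $\mu=\mu_3\pm K$ we have $R\to2^{-9}e^{\pm K}$. It thus suffices to prove convergence when $\mu$ is large and $\eps+R$ is below a fixed constant. Here $V=10$. Fix $t_0\le\tau_0$ so small that $\eta_0=cm\,e^{V/2-1/(4t_0)}\le B_0/10$. We have
\[
U_x=U_x^0-g(x,\cdot)*\bigl(q(0)e^{-ct}\bigr)-\Omega .
\]
While $t\le t_0$ and $\bar V\le V$, \eqref{VU} and Lemma \ref{l:screen} give $|U_x|\le\eta_0+C(\eps+R)$ at the interface. So $\bar V\le4\eta_0+C(\eps+R)<V$, and the solution exists on $[0,t_0]$.

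The bounded function $u_x-U_x$ solves the heat equation and vanishes at $t=0$ and at $x=0$. At the interface its modulus is at most $5\eta_0+C(\eps+R)$. Since $q(0)>0$, Lemma \ref{l:screen} also gives $U_x(\cdot,t_0)\le C(\eps+R)$. Hence
\[
u_x(\cdot,t_0)\le5\eta_0+C(\eps+R)<B_0 .
\]

Now let $t\ge t_0$. As long as $s\le S$, the bound on $q_1(t_0)$, together with \eqref{expmass} and \eqref{N1}, shows that both $e^{ct}q/c$ and $e^{ct}E$ equal $m+O(\eps+R)$. So $q>0$ and $0<E<m+1/2$, and Lemma \ref{l:conv} applies with $B=B_0$. It gives $-B_0s^2\le\int_0^su\,dx\le As^2/2$. From $s=s_r-E-\int_0^su\,dx$ we obtain
\[
s\le s_r+\tfrac18<S,\qquad s+\tfrac12As^2\ge\tfrac12 .
\]
Thus $s$ stays away from $0$ and $S$, and $\dot s$ is bounded. The solution is global, and it converges by Lemma \ref{l:conv}.
\end{proof}

\subsection{Breakdown Above the Threshold}

\begin{lem}\label{l:rect}
Suppose that the solution is global, and let $\hat F=\int_0^\infty e^{-t}F\,dt$. Then
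\begin{equation}\label{global}
0<\int_0^\infty e^{-t}\sinh s(t)\,dt=\sinh1+\int_0^1u_0\cosh x\,dx+\frac{q(0)+c\hat F}{1+c}.
\end{equation}
Let $\mu$ be large, $\bar t\le t_*$, $0\le h\le V$ and $\xi(t)=s(t)-1-ht$. Then
\begin{equation}\label{rect}
\hat F=-\frac1{2\mu}\int_0^{\bar t}D\,\dot\xi\,dt+O\Bigl(\frac1{\mu^2}\int_0^{\bar t}|D|\max_{[0,t]}|\dot\xi|\,dt+\eps+N(\bar t)\Bigr).
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{l:mass}, $F$ is integrable, and hence so is $q$. Comparison with the half-line solution with flux $|q|$ gives $\|u(t)\|_{L^1}\le\|u_0\|_{L^1}+\|q\|_{L^1}$. Therefore $s=s_r-E-\int_0^su\,dx$ is bounded. By \eqref{plant},
\[
\frac d{dt}\Bigl[e^{-t}\Bigl(\int_0^su\cosh x\,dx+\sinh s\Bigr)\Bigr]=e^{-t}(q-\sinh s).
\]
Integrating over $(0,\infty)$ and using \eqref{loop} gives \eqref{global}.

Let $\delta>0$ solve $\delta(2\mu+\delta-h)=1$. Then $\delta=\frac1{2\mu}+O(\mu^{-2})$, and $p=1+h\delta$ corresponds to $\nu=\mu+\delta$. For this $p$, \eqref{key} reads
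\[
\int_0^{\bar t}e^{-t+\delta\xi}F\,dt=O(\eps+N(\bar t)).
\]
Put $\chi=e^{-t}(1-e^{\delta\xi})$. Lemma \ref{l:mass} and an integration by parts give $\hat F=\int_0^{\bar t}D\dot\chi\,dt+O(\eps+N(\bar t))$. For $t\le t_1$ we have $\dot\chi=-\dot\xi/(2\mu)+O(\mu^{-2}\max_{[0,t]}|\dot\xi|)$, which proves \eqref{rect}.
\end{proof}

By \eqref{global}, $\hat F$ has a lower bound independent of $\mu$ along global solutions. We violate this bound by correlating the interface speed with $D$.

\begin{proof}[Proof of breakdown in Theorem \ref{t:stab}]
For a bump $\varphi$ put
\[
\sigma(\theta)=\int_0^\infty g(z,\theta)\varphi(z)\,dz,\qquad\Pi(\varphi)=\int_0^\infty\Psi[z-\varphi]\,\sigma\,d\theta .
\]
Then $\Pi(\varphi)$ is the sum of $\int Y\varphi\,dz$ and a term quadratic in $\varphi$, where $Y(z)=\int_0^\infty\Psi_*(\theta)g(z,\theta)\,d\theta$. Since $\int_0^\infty z^2g\,dz=4\sqrt{\theta/\pi}$, \eqref{moments} gives $\int_0^\infty z^2Y\,dz>0$. The continuous function $Y$ is therefore positive on some interval. A small multiple of a nonzero bump supported there has $\Pi(\varphi)>0$. Fix this $\varphi$, take the datum \eqref{bump}, and suppose that the solution is global.

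We may assume $R\ge1$. Then $M^2=R\mu e^\mu/4\ge e^\mu$, so $t_*<t_1$ and $e^{1/(4t_*)}=C_1(1+M)$. Hence $e^{-\mu^2t_*}\le e^{-\mu+1/(4t_*)}\le C\eps\mu^{-4}$, and \eqref{Nlate} gives $N(t_*)\le CR/\mu$. Apply \eqref{rect} with $h=0$ and $\bar t=t_*$. By \eqref{DV},
\[
\hat F=-\frac1{2\mu}\int_0^{t_*}D\,\dot s\,dt+O(\eps+R/\mu).
\]

Fix $\theta>0$ and consider \eqref{volt} at $t=\theta\mu^{-4}$. The flux term is $O(Me^{-\mu^4/(4\theta)})=o(\eps)$. The integral term is $O(\eps\sqrt t)$, by \eqref{speed}. Since $\mu^2(s-1)\to0$, rescaling gives $-2U^0_x(s,t)/\eps\to\sigma(\theta)$. Thus $\dot s/\eps\to\sigma$ pointwise in $\theta$.

Let $\sigma_\mu$ be $\dot s/\eps$ truncated to $[-8,8]$. As $0\le\sigma\le1$, we still have $\sigma_\mu\to\sigma$ pointwise. By \eqref{speed} and \eqref{DV}, replacing $\dot s$ by $\eps\sigma_\mu$ changes $\int D\dot s\,dt$ by $O(\eps+R)$. Now \eqref{profile} and dominated convergence give
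\[
\hat F=-\frac{\eps M}{2\mu^5}\bigl(\Pi(\varphi)+o(1)\bigr)+O(\eps+R/\mu)=-\frac R4\bigl(\Pi(\varphi)+o(1)\bigr).
\]
This contradicts \eqref{global} once $R$ exceeds a fixed constant, which holds for $\mu\ge\mu_3+K$ with $K$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
Constants may now depend on $\eps$ and $u_0$. Let $h=-u_0'(1)\in[0,r\eps]$ and $\bar t=1/(8\mu)\le t_*$. On $[0,\bar t\,]$ we have $|\dot s|\le V$, and the flux term in \eqref{volt} is $O(e^{\mu-1/(4t)})=O(e^{-1/(8t)})$. Expanding $u_0'$ at $x=1$ in \eqref{volt} gives, uniformly in $\mu$,
\[
\dot s(t)=h-h\,\frac{s(t)-1}{\sqrt{\pi t}}+2u_0''(1)\sqrt{\frac t\pi}-\int_0^t\frac{s(t)-s(\tau)}{t-\tau}\,\frac{\dot s(\tau)\,d\tau}{\sqrt{4\pi(t-\tau)}}+O(t).
\]
This first yields $\dot s=h+O(\sqrt t)$. Substituting back yields
\[
\dot\xi=\dot s-h=2\kappa\sqrt{t/\pi}+O(t).
\]
So Lemma \ref{l:peak} applies with $j=3$, and $\int|\Delta|\sqrt\theta\,d\theta=O(\mu^{-2})$. Also $a_\mu(z)\to(1-h/\eps)z$ pointwise. By \eqref{peak}, \eqref{limit} and \eqref{moments},
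\[
\int_0^{\bar t}D\,\dot\xi\,dt=\frac M{\mu^6}\Bigl(\frac{1536}\pi\,\kappa\Bigl(1-\frac h\eps\Bigr)+o(1)\Bigr).
\]
By \eqref{peak} and \eqref{Nlate}, the error term in \eqref{rect} is $O(M\mu^{-8})$. A global solution must therefore satisfy
\[
\hat F=-\Bigl(\frac{384}\pi\,\kappa(\eps-h)+o(1)\Bigr)\frac{e^\mu}{\mu^{11}} .
\]
For $\kappa>0$ and large $\mu$, this contradicts \eqref{global}. For $\kappa<0$, \eqref{global} gives $\sinh(\sup s)\ge e^\mu\mu^{-11}/C$, which is the stated overshoot.
\end{proof}

\section{Numerical Example}\label{s:num}

Consider the zinc strip of \cite{KDK}. It has $s_0=0.01$ m, a setpoint of $0.35$ m, $H=100$ K/m, $\hat H=1000$ K/m, a controller gain of $0.001$ s$^{-1}$, and $\alpha=4.532\times10^{-5}$ m$^2$/s. The normalized values are
\[
\eps\approx0.0348,\qquad r=0.1,\qquad s_r=35,\qquad c\approx0.00221 .
\]
Theorem \ref{t:old} allows $\mu^2<3.6$, that is, $\lambda$ up to about $1.63$ s$^{-1}$. For $1\le\mu\le10.5$, the right side of \eqref{explicit} is at most $1+0.0174\times1.081\times1730<34$. The same controller is therefore safe up to $\lambda=49.9$ s$^{-1}$, about thirty times the known bound. This uses only Theorem \ref{t:safe}(i). We make no claim about the accuracy of the asymptotic thresholds at this value of $\eps$.

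\section{Conclusions and Future Works}\label{s:end}

For the backstepping output feedback of \cite{KDK}, we located the observer gains at which the heat flux changes sign, the clipped loop overshoots, and the unclipped loop breaks down. The thresholds are sharp for small Stefan number, in the worst case over admissible data, among gains with $\mu^2\ge c$. At every Stefan number, some upper bound on the gain is necessary even for global existence of the unclipped loop.

Several questions remain. The breakdown proof does not decide whether the liquid disappears or the interface speed blows up. Theorem \ref{t:fixed} leaves out the case $\kappa=0$. Finally, the thresholds concern a constant gain and the linear initial estimate of \cite{KDK}; the effect of two-sided saturation, as in \cite{EK}, is not addressed here.

\end{document}
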